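\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}
\title{Riemannian Federated Learning via Integrating Gradient Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With heterogeneous data and partial participation, Riemannian federated learning is known to reduce the squared gradient norm at the rate $T^{-1/2}$ in $T$ rounds. This paper shows that the exponent $1/2$ is never optimal on a bounded region of a fixed manifold. For dimension at most $d$, where $d\ge4$, we give an algorithm, RFedIGS, with rate $\tilde{\mathcal O}(T^{-\gamma_d})$, where
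\[
\gamma_d=\frac12+\frac{2d-3}{d^2+3d-6}.
\]
The participation probabilities may be unknown and time-varying, and no measure of heterogeneity enters the bound. We also prove that on the sphere of dimension $d\ge20$ no algorithm has an exponent above $\gamma_d+2/d^3$. The optimal exponent is therefore $\frac12+\frac2d-\frac9{d^2}+\mathcal O(d^{-3})$. Both proofs use the fact that, with noisy gradients, the cost of locating a sublevel set depends on its capacity rather than on its volume.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model with agents that keep their own data and respond only intermittently. In tasks such as principal component analysis and Fr\'echet mean computation, the model is a point of a Riemannian manifold $\mathcal M$. This leads to the problem
\begin{equation}\label{eq:prob}
\min_{x\in\mathcal M}F(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}[f_i(x;\xi)].
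\end{equation}
In each round, agent $i$ responds with probability $p_i$. It then evaluates $K$ mini-batches of $B$ stochastic gradients of variance $\sigma^2$ and uploads one tangent vector. Put
\[
\Sigma=\frac{\sigma^2}{N^2KB}\sum_{i=1}^N\frac1{p_i},\qquad
\tau=\frac{\log(2N)}{\min_ip_i},\qquad \Theta(x_1)=F(x_1)-\min F .
\]
Huang, Huang, Jawanpuria and Mishra~\cite{HHJM26} proposed the algorithm RFedAGS for~\eqref{eq:prob}. For known $p_i$, iterates in a compact set and large $T$, their Theorem~3.4 gives
\begin{equation}\label{eq:ags}
\frac1T\sum_{t=1}^T\E\|\grad F(x_t)\|^2\le4\Upsilon\sqrt{\frac{L_g\Theta(x_1)(\Sigma+2P^2\delta_4^2)}{T}} .
\end{equation}
Here $\Upsilon$ bounds the vector transport, $L_g$ is a smoothness constant, $P$ bounds the local gradients, and $\delta_4^2=N^{-2}\sum_i(1-p_i)/p_i$. For unknown $p_i$, their results assume accurate estimates of these probabilities (their Assumption~3.8), and they leave time-varying probabilities open. We ask for the best rate that the same local work and the same messages allow.

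\paragraph{Related works.}
Other Riemannian FL methods appear in~\cite{LM22,ZHSJ24,PBG26}. In Euclidean FL, stored updates and momentum reduce the effect of heterogeneity~\cite{GHZH21,CHWY24}, and non-stationary participation is treated in~\cite{XIY24}. To our knowledge, no FL guarantee for general smooth objectives and bounded variance is faster than $T^{-1/2}$. That rate is optimal if the dimension may grow with $T$~\cite{ACD23}.

In fixed dimension and with exact oracles, Vavasis~\cite{Vav93} accelerated gradient descent by a warm start on a grid. Bubeck and Mikulincer~\cite{BM24} and Hollender and Zampetakis~\cite{HZ25} trapped the gradient flow by scanning hypersurfaces. The preprints~\cite{Pre26a,Pre26b} study the optimality of gradient descent and the role of randomization in fixed dimension. Trapping without function values appears in~\cite{ZSS26}, and in~\cite{OW26} for noisy gradients under the Polyak--\L ojasiewicz condition.

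Our algorithm uses warm starts and traps from these works, Aldous's idea of sampling before a local search~\cite{Ald83}, the link between percolation and capacity on trees~\cite{Lyo92}, and the stopping rule of Malenia SGD~\cite{TR23}. Our lower bound uses a hidden path, as in~\cite{HPV89,Vav93,Aar06}, and a version of the Bernoulli oracle of~\cite{ACD23}. Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering
\caption{Squared gradient norm as $T\to\infty$ with $\sigma>0$, omitting constants and logarithms.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Participation probabilities & Rate\\
\midrule
RFedAGS, bound~\eqref{eq:ags} & known, constant & $((\Sigma+P^2\delta_4^2)/T)^{1/2}$\\
RFedIGS, Theorem~\ref{th:up} & unknown, time-varying & $(\Sigma/T)^{\frac12+\frac{2d-3}{d^2+3d-6}}$\\
Lower bound, Theorem~\ref{th:low} & known, constant & $(\Sigma/T)^{\frac12+\frac{2d+1}{d^2+5d+2}}$\\
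\bottomrule
\end{tabular}
\end{table}

\paragraph{Challenges.}
Function values are not observed. Comparing two points at distance $r$ by integrating noisy gradients costs an amount proportional to $r^2$, so independent random sample points are expensive. Clustered samples are cheap, but they can miss a ball-shaped sublevel set whose volume is too large to explore. A lower bound has to reproduce these effects while hiding every stationary point, saddles included.

\paragraph{Contributions.}
\begin{enumerate}
\item We replace $\Theta(x_1)$ in~\eqref{eq:ags} by a quantity that decays polynomially in $T$. This improves the exponent in every dimension. The method combines a branching sample with a flood search that switches to boundary scans in crowded regions.
\item The bound has no term in $P$ and needs no estimates of the $p_i$. It allows time-varying and correlated participation.
\item We prove a lower bound in the same variable $\Sigma/T$, with an exponent within $2/d^3$ of ours. It covers randomized algorithms with adaptive local steps.
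\end{enumerate}

\paragraph{Notations.}
$\BB(x,r)$ is an open ball and $U^h=\{x:\dist(x,U)\le h\}$. The letters $c,C$ denote positive constants that may change from line to line. In the upper bound they depend only on $d$ and $\kappa D$ from Assumption~\ref{a:geo}. The symbols $\lesssim$ and $\tilde{\mathcal O}$ hide such a constant and a power of $\log T$. We write $\omega=d(d-1)/(2d-3)$, so that $\gamma_d=\frac12+\frac1{\omega+2}$.

\section{RFedIGS: Riemannian Federated Integrating Gradient Streams}\label{sec:alg}

The server knows $T$, $\sigma$, a smoothness constant $L$ and a radius $D$; see Section~\ref{sec:ass}. Algorithm~\ref{alg} describes one run, with resolution $h$ and target accuracy $\epsilon$. Its subroutines are explained below.

\begin{algorithm}[ht]
\caption{One run of RFedIGS}\label{alg}
\begin{algorithmic}[1]
\Require $x_1$, $h\le D$, $\epsilon\le L^2D^2$. The run ends as soon as \textsc{Descent} certifies a point.
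\State $\eta\gets Lh^2$ and $(U,x,\varrho)\gets(\BB(x_1,D),x_1,D)$;
\Loop \Comment{One phase}
\State Build the tree of $U^h$ rooted at $x$, and evaluate a branching sample;
\State Let $y$ be the sampled leaf with least $\hat F$; if $\hat F(y)>-\eta$, set $y\gets x$;
\State $z\gets\textsc{Descent}(y,14\eta)$;
\State Flood from $z$, and let $z'$ be the low leaf with least $\hat F$;
\State $z''\gets\textsc{Descent}(z',14\eta)$, and choose a closed node $u$ with $z''\in\BB(u,5s_uh)$;
\If{$10s_uh>\varrho/2$} call $\textsc{Descent}(z'',\infty)$;
\Else{} $(U,x,\varrho)\gets(U\cap\BB(u,5s_uh),\,z'',\,10s_uh)$;
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

RFedIGS divides the $T$ rounds equally among $\mathcal O(\log^2T)$ runs. These are Algorithm~\ref{alg} and the plain call $\textsc{Descent}(x_1,\infty)$, for all $h=2^{-i}D$ and $\epsilon=2^{-l}L^2D^2$ with $0\le i,l\le3\log_2T$. A run is abandoned if it exhausts its share, an iterate leaves $\BB(x_1,2D)$, or an instruction cannot be executed. The output $\hat x$ is the point certified with the smallest $\epsilon$, or $x_1$ if there is none.

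\paragraph{Arbitrary partial participation.}
Let $\mathcal S_t$ be the set of agents that respond in round $t$.

\begin{assumption}\label{a:part}
The process $(\mathcal S_t)$ is independent of the samples and of the server's random choices. There are numbers $p_i>0$, unknown to the server, with $\mathbb P(i\in\mathcal S_t\mid\mathcal S_1,\dots,\mathcal S_{t-1})\ge p_i$.
\end{assumption}

In a \emph{poll at $x$ with variance $v$}, the server broadcasts $x$ in successive rounds. Each responding agent uploads the mean of $KB$ stochastic gradients at $x$. Up to scaling, this is the gradient stream of~\cite{HHJM26} with local step size zero. Let $n_i$ count the uploads of agent $i$. The poll ends when all $n_i\ge1$ and $\frac{\sigma^2}{N^2KB}\sum_in_i^{-1}\le v$. It averages the uploads of each agent and returns the mean of these $N$ averages.

The subroutine $\textsc{Descent}(x,\Delta)$ performs $\lceil8L\Delta/\epsilon\rceil$ steps. Each step uses polls to find $g$ with $\|g-\grad F(x)\|\le\sqrt\epsilon/4$. If $\|g\|\le3\sqrt\epsilon/4$, it \emph{certifies} $x$. Otherwise it moves to $\mathrm{Exp}_x(-\frac{\sqrt\epsilon}{2L}g/\|g\|)$.

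\paragraph{Integrating gradient streams.}
Let $R=2^J$ be the least power of two with $Rh>\varrho+h$. Choose
\[
\{x\}=\mathcal N_R\subset\mathcal N_{R/2}\subset\dots\subset\mathcal N_1,
\]
where $\mathcal N_s$ is a maximal $sh$-separated subset of $U^h$. Each point of $\mathcal N_s$ gives a \emph{node} $u$ of \emph{size} $s_u=s$ and \emph{price} $s^2$. Its parent is a nearest point of $\mathcal N_{2s}$. The \emph{leaves} are the nodes of size $1$. Every node below $u$ lies within $2s_uh$ of $u$.

To \emph{evaluate} a leaf $v$, the server estimates the increment of $F$ on each edge from the root to $v$, to accuracy $\eta/J$. It does so by summing polls along a minimizing geodesic (Lemma~\ref{l:poll}). Each edge is estimated once and stored. The sum of these estimates is $\hat F(v)$, and $\hat F(x)=0$.

\paragraph{Branching samples.}
Put $b=R^{d/(2d-3)}$ and $Q=b^{d-1}=R^\omega$. Let $w$ be the average of the uniform distributions on the $J+1$ nets, regarded as a distribution on leaves. Write $w(u)$ for the mass below $u$. Start $\lceil Q/R^2\rceil$ particles at the root. At every level, each particle splits into four, which move independently to children chosen with probability proportional to $w$. The sample is the set of leaves reached.

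\paragraph{Flooding.}
An evaluated leaf $v$ is \emph{low} if $\hat F(v)\le\hat F(y)-6\eta$. The flood first evaluates all leaves within $2h$ of $z$. It then repeats two steps for as long as possible.
\begin{enumerate}
\item Take a low leaf that has not been expanded and is not below a closed node. \emph{Expand} it by evaluating all leaves within $5h$. \emph{Mark} it and its ancestors.
\item Let $W(u)$ be the total price of the marked nodes in the subtree of $u$. When $W(u)$ first reaches $\Lambda(s_u^{d-1}+b^2)$, \emph{close} $u$ and \emph{scan} it by evaluating all leaves $v$ with $|\dist(v,u)-5s_uh|\le3h$.
\end{enumerate}
Here $\Lambda=C_0(J+1)^2$ with a sufficiently large constant $C_0$. A node counts as lying below itself.

\section{Convergence Analysis}\label{sec:conv}

The proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{a:geo}
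$\mathcal M$ is complete and connected, its dimension is at most $d$ with $d\ge4$, and $\mathrm{Ric}\ge-\kappa^2$. Moreover, $\{F\le F(x_1)\}\subset\BB(x_1,D)$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Along every geodesic in $\BB(x_1,5D)$, the field $\grad F$ is $L$-Lipschitz with respect to parallel transport.
\end{assumption}

\begin{assumption}\label{a:noise}
Each stochastic gradient of agent $i$ at $x\in\BB(x_1,5D)$ uses a fresh sample, has mean $\grad f_i(x)$, and has variance at most $\sigma^2$.
\end{assumption}

Assumption~\ref{a:geo} holds on every compact connected manifold, with any $D$ above the diameter. It takes the place of the hypothesis in~\cite{HHJM26} that the iterates stay in a compact set. Assumption~\ref{a:smooth} is their Lipschitz condition for the exponential map and parallel transport, imposed on $F$ only.

\subsection{Convergence properties}

\begin{theorem}\label{th:up}
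Let Assumptions~\ref{a:part} and~\ref{a:geo}--\ref{a:noise} hold, let $T\ge2$, and define
\[
\Theta_T=\min\Big\{\Theta(x_1),\ LD^2\Big(\frac{\Sigma}{L^2D^2T}\Big)^{\frac2{\omega+2}}+LD^2\Big(\frac\tau T\Big)^{\frac2\omega}\Big\}.
\]
After $T$ rounds, the output of RFedIGS satisfies
\begin{equation}\label{eq:main}
\E\|\grad F(\hat x)\|^2\lesssim\sqrt{\frac{L\Theta_T\Sigma}{T}}+\frac{L\Theta_T\tau+\Sigma}{T}+\frac{L^2D^2}{T^3}.
\end{equation}
In particular, if $\sigma>0$ and $T$ is large, then
\[
\E\|\grad F(\hat x)\|^2\lesssim L^2D^2\Big(\frac{\Sigma}{L^2D^2T}\Big)^{\frac12+\frac{2d-3}{d^2+3d-6}} .
\]
\end{theorem}

\begin{remark}
Since $\Theta_T\le\Theta(x_1)$, the first term of~\eqref{eq:main} is always $\tilde{\mathcal O}(\sqrt{L\Theta(x_1)\Sigma/T})$, the order of the noise term in~\eqref{eq:ags}. If $p_i=S/N$, then $\Sigma/T=\sigma^2/(SKBT)$, so the speedup is linear in $S$, $K$ and $B$. If $\sigma=0$, the rate is $\tilde{\mathcal O}(T^{-1-2/\omega})$, whereas~\eqref{eq:ags} remains of order $T^{-1/2}$ under partial participation.
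\end{remark}

\subsection{A lower bound}

\begin{theorem}\label{th:low}
Let $\mathcal M$ be the unit sphere $\mathbb S^d$ with $d\ge20$, and let $L=1$ and $D=4$. Fix $N,K,B$ and $\sigma>0$. Let each agent $i$ participate independently with a known probability $p_i>0$. Consider any randomized algorithm in which each participating agent draws at most $KB$ stochastic gradients per round, at adaptively chosen points. For all sufficiently large $T$, there is an instance satisfying Assumptions~\ref{a:geo}--\ref{a:noise} on which
\[
\E\|\grad F(\hat x)\|^2\ge c_d\Big(\frac\Sigma T\Big)^{\frac12+\frac{2d+1}{d^2+5d+2}},
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

\begin{remark}
The two exponents differ by
\[
\frac{2d}{(d^2+3d-6)(d^2+5d+2)}<\frac2{d^3}.
\]
They are about $0.58150$ and $0.58167$ for $d=20$, and $0.519137$ and $0.519139$ for $d=100$. The hard oracle is unbiased with variance at most $\sigma^2$, which is all that Theorem~\ref{th:up} uses. We do not claim that its realizations are gradients of sample functions.
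\end{remark}

\section{Conclusions}

Riemannian FL on a bounded region converges polynomially faster than $T^{-1/2}$, under arbitrary heterogeneity and unknown time-varying participation. On spheres of dimension $d\ge20$, the optimal exponent is determined to within $2/d^3$. Its exact value remains open.

The result concerns rounds and stochastic gradients. The server needs geodesics and nets, where RFedAGS needs only a retraction and a vector transport. Our constants are at least exponential in $d$, so we claim no practical advantage in high dimension.

\appendix

\section{Preliminaries on Riemannian optimization}

Under a lower Ricci bound, the Bishop--Gromov theorem~\cite{Pet16} states that the ratio of $\mathrm{vol}\,\BB(u,r)$ to the volume of the ball of radius $r$ in the constant-curvature model space is nonincreasing in $r$. Let $0<r'\le r\le CD$. Then a ball of radius $r'/2$ centered in $\BB(u,Cr)$ has volume at least $c(r'/r)^d\,\mathrm{vol}\,\BB(u,r)$. The shell $\{|\dist(\cdot,u)-r|\le Cr'\}$ has volume at most $C(r'/r)\,\mathrm{vol}\,\BB(u,r)$. Hence an $r'$-separated set has at most
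\begin{equation}\label{eq:pack}
C(r/r')^d\ \text{points in }\BB(u,Cr),\qquad C(r/r')^{d-1}\ \text{points in the shell}.
\end{equation}

Assumption~\ref{a:smooth} gives $F(\mathrm{Exp}_x\zeta)\le F(x)+\langle\grad F(x),\zeta\rangle+\frac L2\|\zeta\|^2$ along geodesics in $\BB(x_1,5D)$. Applying this to a gradient step, and at a minimizer, yields
\begin{equation}\label{eq:triv}
\|\grad F(x)\|^2\le2L\Theta(x_1)\le L^2D^2\qquad\text{whenever }F(x)\le F(x_1).
\end{equation}

\section{Proofs of Theorems in Section~\ref{sec:conv}}\label{app:proofs}

\subsection{Supporting lemmas}

\begin{lemma}\label{l:poll}
Conditionally on the past, each of the following holds with probability at least $1-T^{-6}$.
\begin{enumerate}
\item A poll with variance $v$ takes $\tilde{\mathcal O}(\tau+\Sigma/v)$ rounds.
\item $\mathcal O(\log T)$ polls with variance $\epsilon/576$ give $\grad F(x)$ to accuracy $\sqrt\epsilon/4$.
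\item $\tilde{\mathcal O}(s^2)$ polls with variance $L^2h^2/(16J)$ give the increment of $F$ on the edge above a node of size $s$ to accuracy $\eta/J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a block of $t_0=\lceil8\tau+2\Sigma/v\rceil$ rounds. The number of responses of agent $i$ stochastically dominates a binomial variable with parameters $(t_0,p_i)$. It is below $p_it_0/2$ with probability at most $e^{-p_it_0/8}\le1/(2N)$. Thus each block ends the poll with conditional probability at least $1/2$, which proves item~1.

Given the participation sequence and the past, a poll is unbiased with variance at most $v$. It is therefore within $2\sqrt v$ of the gradient with probability at least $3/4$. Among $C\log T$ polls, a majority have this accuracy with probability $1-T^{-6}$. Choose a poll within $4\sqrt v$ of a majority of the polls. Its error is at most $6\sqrt v$, which proves item~2.

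For item~3, let $\gamma:[0,1]\to\mathcal M$ be the edge, of length $0<r\le2sh$. Put $e=\eta/J$ and $k=\lceil Lr^2/e\rceil$. With $g_l$ a poll at $\gamma(l/k)$, form
\[
\frac1k\sum_{l=1}^k\langle g_l,\dot\gamma(l/k)\rangle .
\]
The function $(F\circ\gamma)'$ is $Lr^2$-Lipschitz, so the bias is at most $e/2$. The variance is at most $r^2v/k\le e^2/16$. The error is thus at most $e$ with probability at least $3/4$. Take the median of $C\log T$ repetitions.
\end{proof}

When its estimates are accurate, \textsc{Descent} certifies only points with $\|\grad F\|^2\le\epsilon$. In any other step, the initial slope of $F$ is at most $-\sqrt\epsilon/2$. So $F$ is nonincreasing along the step and drops by at least $\epsilon/(8L)$. An uncertified call $\textsc{Descent}(x,\Delta)$ therefore lowers $F$ by at least $\Delta$.

For a set $A$ of leaves, let $\mathrm{cap}(A)$ be the minimum of $\sum_{u\in\mathcal C}s_u^{d-2}$ over all \emph{covers} $\mathcal C$, that is, sets of nodes such that every leaf of $A$ is below one of them. This is a discrete substitute for Newtonian capacity.

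\begin{lemma}\label{l:sample}
With probability at least $1-T^{-6}$, the set $A$ of leaves at which $F$ is below its minimum over the branching sample satisfies $\mathrm{cap}(A)\lesssim R^d/Q=b^{d-2}$.
\end{lemma}

\begin{proof}
Fix a set $A'$ with $\mathrm{cap}(A')=k$. By the max-flow min-cut theorem, it carries a measure $\mu$ of mass $k$ with $\mu(u)\le s_u^{d-2}$ for every node $u$. By~\eqref{eq:pack}, $w(u)\ge c(s_u/R)^d/J$.

One initial particle has $R^2$ final descendants. Let $Z$ be the sum of $\mu(v)/w(v)$ over their positions $v$. Then $\E Z=R^2k$. At most $R^2s^2$ ordered pairs of descendants have their last common ancestor at size $s$. Each such pair contributes to $\E Z^2$ the amount
\[
\sum_{u\in\mathcal N_s}\frac{\mu(u)^2}{w(u)}\le CJkR^ds^{-2}.
\]
Hence $\E Z^2\le CJ^2kR^{d+2}$, and $\mathbb P(Z>0)\ge(\E Z)^2/\E Z^2\ge ckR^{2-d}/J^2$. The whole sample misses $A'$ with probability at most $\exp(-ckQ/(J^2R^d))$.

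Order the leaves by their values of $F$. Let $A'$ be the shortest initial segment with $\mathrm{cap}(A')\ge CJ^2R^d(\log T)/Q$; if there is none, the claim is immediate. The sample meets $A'$ with probability at least $1-T^{-6}$, and then $A$ is a shorter initial segment.
\end{proof}

From now on, assume that all events in Lemmas~\ref{l:poll} and~\ref{l:sample} occur. There are at most $T$ polls, $T$ estimates and $T$ phases, so this has probability at least $1-T^{-3}$. Within a phase, normalize $F(x)=0$. Then $|\hat F-F|\le\eta$ on evaluated leaves. The choice of $y$ gives $F(y)\le0$, and $F(y)$ exceeds the sample minimum by at most $2\eta$. Low leaves have $F\le F(y)-4\eta$, so they belong to the set $A$ of Lemma~\ref{l:sample}.

\begin{lemma}\label{l:flood}
The nodes whose edges are estimated in one phase have total price $\tilde{\mathcal O}(Q)$. Every closed node satisfies $s_u\lesssim b$.
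\end{lemma}

\begin{proof}
Let $W$ be the final total price of the marked nodes. Each node lies below at most $J+1$ closed nodes, so
\begin{equation}\label{eq:closed}
\sum_{u\text{ closed}}(s_u^{d-1}+b^2)\le(J+1)W/\Lambda .
\end{equation}
One expansion raises $W(u)$ by at most $2s_u^2$, and no expansion occurs below $u$ after it closes. Together with~\eqref{eq:pack}, this gives $W(u)\lesssim\min\{s_u^d,\,s_u^{d-1}+b^2\}$ for all $u$.

Take a cover $\mathcal C$ of the low leaves with $k:=\sum_{\mathcal C}s_u^{d-2}\lesssim b^{d-2}$. Each $u\in\mathcal C$ has $s_u\lesssim b$. If $s_u^2\le b$, then $s_u^d\le bs_u^{d-2}$. Otherwise $b\le s_u^{d-2}$, because $d\ge4$. In both cases $W(u)\lesssim bs_u^{d-2}$, so
\begin{equation}\label{eq:cover}
\sum_{u\in\mathcal C}W(u)\lesssim bk\lesssim Q .
\end{equation}

We now bound the price of the marked nodes of each size $s$. If $s>b$, it is at most $C(R/s)^ds^2\le CR^d/b^{d-2}=CQ$.

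Let $s\le b$. Call an expanded leaf an \emph{anchor} if it was evaluated at the start of the flood, was evaluated in a scan, or lies below a cover node of size at least $s$. By~\eqref{eq:pack}, the number $a_s$ of nodes of size $s$ above anchors satisfies
\[
a_s\le C+C\sum_{u\text{ closed}}\big(1+(s_u/s)^{d-1}\big)+s^{-2}\sum_{u\in\mathcal C}W(u).
\]
By~\eqref{eq:closed} and~\eqref{eq:cover}, $s^2a_s\le C(J+1)W/\Lambda+\tilde{\mathcal O}(Q)$. At most $Ca_s$ nodes of size $s$ have an anchor within $20sh$.

Let $v$ be any other marked node of size $s$. An expanded leaf that is not an anchor lies within $5h$ of an earlier expanded leaf. So a chain of expanded leaves, with steps at most $5h$, starts within $2sh$ of $v$ and leaves $\BB(v,20sh)$. Inside that ball, its leaves lie below cover nodes of size less than $s$. Their distances to $v$ leave no gap longer than $5h$ in $[2sh,15sh]$, and the leaves below $u$ have diameter at most $4s_uh$. These cover nodes therefore satisfy $\sum(4s_u+5)\ge13s$, so $\sum s_u^{d-2}\ge s$. They lie within $22sh$ of $v$, so each serves at most $C$ nodes $v$. There are thus at most $Ck/s$ such nodes $v$, with total price at most $Ckb\lesssim Q$.

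Summing over $s$ gives $W\le C(J+1)^2W/\Lambda+\tilde{\mathcal O}(Q)$, where $C$ does not depend on $C_0$. For $C_0\ge2C$ we obtain $W\lesssim Q$. Then~\eqref{eq:closed} gives $s_u\lesssim b$ for closed nodes.

It remains to count the ancestors of all evaluated leaves. The sample contributes $\mathcal O(JQ)$, since it has $\mathcal O(Q/s^2)$ particles at size $s$. The start of the flood contributes $CR^2\le CQ$. A scan of $u$ contributes $Cs_u^{d-1}$ at sizes up to $s_u$, and~\eqref{eq:closed} bounds the sum of these terms. Every remaining ancestor of size $s$ is within $Csh$ of a marked node of size $s$, so these contribute $CW$.
\end{proof}

Call $(U,x,\varrho)$ a \emph{trap} if $U$ is open, $x\in U\subset\BB(x,\varrho)$, and $F>F(x)$ on $U^h\setminus U$. A path that starts in $U$ and on which $F\le F(x)$ stays in $U$. The initial triple is a trap by Assumption~\ref{a:geo}.

\begin{lemma}\label{l:run}
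Without a limit on the rounds, and as long as the events above hold, Algorithm~\ref{alg} certifies a point with $F\le F(x_1)$. The number of rounds it uses is
\begin{equation}\label{eq:run}
\tilde{\mathcal O}\Big(\Big(\frac Dh\Big)^{\omega}\Big(\tau+\frac{\Sigma}{L^2h^2}\Big)+\Big(1+\frac{L^2h^2}{\epsilon}\Big)\Big(\tau+\frac\Sigma\epsilon\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Consider a phase that starts from a trap and whose first two descents certify no point.

Every $p\in U$ has a \emph{representative}, a leaf $v(p)$ within $2h$ with $F(v(p))\le F(p)+2\eta$. To find it, put $g=\|\grad F(p)\|$, follow the steepest-descent geodesic for length $h$, and take a leaf within $h$ of its endpoint. The change in $F$ is at most $(-gh+\eta/2)+((g+Lh)h+\eta/2)=2\eta$.

The leaf $v(z)$ is evaluated and low, so $z'$ exists and $F(z')\le F(y)-10\eta$. Each point $p$ on the descent path from $z'$ then has $F(v(p))\le F(y)-8\eta$. Its representative is therefore low whenever it is evaluated.

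Write $\BB_u=\BB(u,5s_uh)$. Call $p$ \emph{reached} if $v(p)$ is evaluated or $p\in\BB_u$ for a closed node $u$. The point $z'$ is reached, since it was expanded or lies below a closed node. Let $p,p'$ be points of the path within distance $h$, with $p$ reached.
\begin{itemize}
\item If $p\in\BB_u$ with $u$ closed, then $p'\in\BB_u$ or the scan of $u$ evaluated $v(p')$.
\item Otherwise $v(p)$ is low and is below no closed node. It was expanded, which evaluated $v(p')$.
\end{itemize}
So $p'$ is reached, and by induction $z''$ is reached.

No $p\in U$ with $F(p)\le F(z'')$ has an evaluated representative. Such a leaf would satisfy $\hat F(v(p))\le F(z')-11\eta<\hat F(z')$, contrary to the choice of $z'$. Hence $z''\in\BB_u$ for some closed $u$. Let $U'=U\cap\BB_u$, and suppose that $p\in(U')^h\setminus U'$ has $F(p)\le F(z'')$. Then $p\in U$, so $0\le\dist(p,u)-5s_uh\le h$, and $v(p)$ was scanned. This is impossible. Thus $(U',z'',10s_uh)$ is a trap.

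The radius at least halves between phases, so there are $\mathcal O(\log T)$ phases. If the test $10s_uh>\varrho/2$ succeeds, Lemma~\ref{l:flood} gives $R\le80s_u\lesssim b\le R^{4/5}$. Hence $\varrho\lesssim h$. The minimum of $F$ on $\overline U$ is attained at a critical point in $U$, so it is at least $F(x)-L\varrho^2/2$. The last descent therefore certifies a point within $\tilde{\mathcal O}(1+L^2h^2/\epsilon)$ steps. Lemmas~\ref{l:poll} and~\ref{l:flood} now give~\eqref{eq:run}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}

The output always has gradient norm at most $3LD$. The failure event thus contributes at most $9L^2D^2/T^3$. On the complementary event, the output satisfies~\eqref{eq:triv}. This already proves~\eqref{eq:main} if $T\lesssim\tau$, or if the right side of~\eqref{eq:main} is $\gtrsim L^2D^2$. Assume that neither holds.

Choose $h/D$ on the grid, larger by a sufficient polylogarithmic factor than
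\[
\max\big\{(\Sigma/(L^2D^2T))^{1/(\omega+2)},\ (\tau/T)^{1/\omega}\big\}.
\]
Then the first term of~\eqref{eq:run} uses at most half of the run's share. A plain descent from $x_1$ takes $\tilde{\mathcal O}((1+L\Theta(x_1)/\epsilon)(\tau+\Sigma/\epsilon))$ rounds. If the required $h$ exceeds $D$, then $\Theta(x_1)\lesssim\Theta_T$ and we use the plain descent. Otherwise $\min\{\Theta(x_1),Lh^2\}\lesssim\Theta_T$, and we use the better of the two runs.

In each case, a run with target $\epsilon$ finishes once $(1+L\Theta_T/\epsilon)(\tau+\Sigma/\epsilon)$ is smaller than $T$ by a sufficient polylogarithmic factor. The least grid value with this property is bounded as in~\eqref{eq:main}.

For fixed $\sigma>0$ and large $T$, the term with exponent $2/(\omega+2)$ dominates $\Theta_T$, and the first term dominates~\eqref{eq:main}. This proves the second claim.\qed

\subsection{Proof of Theorem~\ref{th:low}}

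We construct a function on $\mathbb R^d$ with a narrow rising ridge, whose hidden end contains all nearly stationary points. The ridge passes through nested \emph{rooms}. In a room, the background rises gently to the height of the ridge. A room of radius $r$ has Dirichlet energy proportional to $r^{d-2}$, but it hides the exit of the ridge in an area proportional to $r^{d-1}$.

Local notation is reset in this subsection. The number of levels $J$ will depend only on $d$, and so will all constants. Asymptotic notation refers to $V_J\to\infty$.

\paragraph{Parameters.}
For a number $q$, put $\theta=(d-1)q-1$ and $a=\frac12+\frac{4-q}d$. The quantity $a\theta-\frac12-q$ is negative at $q=\frac2{d+1}$ and positive at $q=\frac2{d-1}$. Fix a zero $q$ between these values. For $d\ge20$,
\begin{equation}\label{eq:a}
0.8<\theta<1,\qquad \frac12+\frac3d<a<\frac12+\frac{4d+2}{d(d+1)}<0.7 .
\end{equation}
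Set $V_{j-1}=V_j^\theta$, $D_j=V_j^a$, $h_j=\sqrt{V_j}$ and $n_j=\lfloor\sqrt{V_j/V_{j-1}}\rfloor$. At a fixed level $j\ge1$ we drop the index, and a prime refers to level $j-1$. Comparing exponents gives
\begin{gather}
\Big(\frac{D'}h\Big)^{d-1}=VV',\quad n^2V^3D'^{\,d-2}\le D^d,\quad \Big(\frac Dh\Big)^{d-3}\ge n^2V^2,\quad \frac Dh\le\Big(\frac{D'}h\Big)^{d-2},\label{eq:hide}\\
h\ll D'\ll\frac Dn,\qquad D\ll V',\qquad \frac{V^{3/2}}{D^2}\gg1,\qquad\frac{V}{Dn}\cdot\frac{\sqrt{V'}}{D'}\gg1 .\label{eq:slope}
\end{gather}

\paragraph{Modules.}
A \emph{module} of level $j$ consists of the ball $\BB(0,D)$, a function $\beta$, and a polygonal path. The path enters along the negative first axis, passes through the center, and leaves along an \emph{exit ray}.

Fix a small $c_0>0$ and a smooth function $\varphi\le0$ with the following properties. It equals $-|x|^2$ outside $\BB(e_1/4,2c_0)$. Inside that ball, $\partial_1\varphi\le-1/4$. On $\BB(e_1/4,c_0)$ it equals the tangent plane $1/16-x_1/2$. At level $0$, take $\beta(x)=V\varphi(x/D)$, and let the path be the first axis.

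At level $j\ge1$, use the coordinates $(t,s,y)=\frac{20n}{c_0D}(x-De_1/4)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Choose three smooth functions with uniformly bounded derivatives:
\begin{itemize}
\item $S$ is nondecreasing, $S(t)=t$ outside $[0,n]$, and $S=k+\frac12$ on $[k+\frac14,k+\frac34]$ for integers $0\le k<n$;
\item $g$ is bounded and supported in $[0,n]$, with $g(k+\frac12)=(-1)^k$;
\item $\psi(s,y)\in[0,1]$ equals $1$ for $|(s,y)|\le4n$ and $0$ for $|(s,y)|\ge8n$.
\end{itemize}
With $\varepsilon=c/n$, define
\[
\beta=V\varphi(x/D)+\frac{c_0V}{40n}\,\psi(s,y)\big[(1-\varepsilon)(t-S(t))-\varepsilon s\,g(S(t))\big].
\]
For small $c$, the $t$-derivative of the bracket is at most $1-\varepsilon$ on the support of $\psi$. Hence $\partial_1\beta\le-cV/(Dn)$ throughout $\BB(De_1/4,2c_0D)$. Also $-CV\le\beta\le0$, $|\nabla\beta|\le CV/D$ and $\|\nabla^2\beta\|\le CVn/D^2\le C$.

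\emph{Terrace} $k$ is the set where $|t-k-\frac12|\le\frac14$ and $|(s,y)|\le4n$. On it,
\[
\nabla\beta=-\lambda e,\qquad e=(1,(-1)^k,0)/\sqrt2,\qquad \lambda\asymp V/(Dn).
\]
Each terrace contains $n$ rooms. Room $i$ has a center $o$ that is uniform in $\{|t-k-\frac12|\le0.01,\ |s-i|\le0.01,\ |y|\le n\}$. It is a module of level $j-1$, translated to $o$ and rotated so that its first axis is $e$. All random choices are independent.

The path follows the first axis to $(t,s,y)=(\frac12,0,0)$. On terrace $k$ it visits the rooms in increasing order of $(-1)^ks$. For each room it goes straight to $o-2D'e$ and traverses the room. It then follows the room's exit ray to a distance from $o$ that is uniform in $[2D',3D']$.

After the last room, the path goes straight to $(k+\frac12,s_k,y_k)$. Here $s_k=n+1$ for even $k$, $s_k=0$ for odd $k$, and $y_k$ is uniform in $\{|y|\le n\}$. It then moves in direction $e_1$ to $t=k+\frac32$, or to $x_1=D/3$ after the last terrace. Finally it goes straight to $D\nu/2$ and leaves radially. The unit vector $\nu$ is uniform among those within angle $0.1$ of $e_1$.

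All turning angles are at most $2$. Nonadjacent segments of this level are at distance at least $cD'\gg h$, because on a terrace each segment advances by at least $cD'$ in direction $e$.

\paragraph{The function.}
Take one module of level $J$. Smooth each corner of level $j$ within distance $C_1h_j$ by a planar convex arc, where $C_1$ is a large constant. This gives a unit-speed curve $\gamma$. Its length inside a module of level $j$ is at most $CV_j$, by induction from $n^2(CV'+CD)\le CV$.

Let $v$ be a module of level $j$ with center $o_v=\gamma(\ell_v)$ and parent $v^+$. Put $H_v=\ell_v-V_j+\beta_v$ and $\chi_v=\chi(|x-o_v|/D_j)$. Here $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,3/4]$ and to $0$ on $[1,\infty)$. The background is
\begin{equation}\label{eq:H}
H=H_{\rm top}+\sum_{v\ne{\rm top}}\chi_v\,(H_v-H_{v^+}).
\end{equation}
The annulus $3/4\le|x-o_v|/D_j\le1$ is the \emph{wall} of room $v$.

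Near $\gamma$, let $\ell(x)$ be the parameter of the nearest point, $\rho(x)$ the distance to $\gamma$, and $A=\ell-H$. In a module of level $j$, away from its wall and its rooms, $A\asymp V$. In the wall of one of its rooms, $A\asymp(1-\chi_v)V+V'$ and $H_v-H_{v^+}\asymp V$. Since $\chi'^2\le C(1-\chi)$, \eqref{eq:slope} gives
\begin{equation}\label{eq:gentle}
|\nabla H|=o(\sqrt A),\qquad \|\nabla^2H\|\le C .
\end{equation}

For large $C_1$, the normal discs of radius $2\sqrt{A(\gamma(\ell))}$ are disjoint, and their radius times the curvature is at most $0.01$. On their union, $\ell$ and $\rho^2$ have bounded Hessians, and $\nabla\ell$ is $\dot\gamma$ times a factor in $[0.98,1.02]$. By~\eqref{eq:gentle}, the \emph{ridge} $\{\rho^2\le A\}$ lies strictly inside this union. Put $u=\rho^2/A$. Define $E=A(1-u)^2$ on the ridge and $E=0$ elsewhere, and let
\[
\Phi=H+\chi_{\rm top}E .
\]
Let $Z$ be the part of the ridge around the top exit ray with $3D_J/4\le|x|\le D_J$.

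\begin{lemma}\label{l:crit}
The gradient of $\Phi$ is $C$-Lipschitz, and $|\nabla\Phi|\ge0.1$ outside $Z$.
\end{lemma}

\begin{proof}
Both $E$ and $\nabla E$ vanish at $u=1$. As a function of $(A,\rho^2)$, $E$ has bounded first derivatives and second derivatives of size $\mathcal O(1/A)$. Since $|\nabla A|+|\nabla\rho^2|\le C\sqrt A$, the first claim follows.

We next show that $|\nabla H|\ge1$ off the ridge, and that on the ridge
\begin{equation}\label{eq:rim}
u\ge0.9\quad\Longrightarrow\quad|\langle\nabla H,\dot\gamma\rangle|\ge1\ \text{ or }\ \langle\nabla H,\nabla\rho\rangle\le-1 .
\end{equation}

Outside all walls, $\nabla H=\nabla\beta$ for the innermost module containing the point. Within $D/8$ of its center, $\gamma$ is the axis, and the points in question have $\rho\ge c\sqrt V$. There $\langle\nabla\beta,\nabla\rho\rangle\le-cV^{3/2}/D^2$. Farther out, $|\nabla\beta|\ge cV/(Dn)$, with $n=1$ at level $0$. On the ridge there, $|\langle\nabla\beta,\dot\gamma\rangle|\ge cV/(Dn^2)$. The worst case is a long terrace segment, which has length at most $CD$ and advances by at least $cD/n$ in direction $e$. At a corner, $\dot\gamma$ is a positive combination of two descent directions of $\beta$. All these bounds tend to infinity in magnitude by~\eqref{eq:slope}.

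In the wall of a room $v$, write $\hat n=(x-o_v)/|x-o_v|$. Then
\[
\nabla H=-\alpha e-\vartheta\hat n,\qquad \alpha=(1-\chi_v)\lambda,\qquad \vartheta\ge\chi_vV'/D'\ge\chi_v\lambda .
\]
So $\alpha+\vartheta\ge\lambda$. Off the ridge,
\[
|\nabla H|\ge\tfrac12(\alpha+\vartheta)|e+\hat n|\ge c\lambda\sqrt{V'}/D'\gg1 .
\]
Around the exit ray, $\langle\nabla H,\dot\gamma\rangle\le-c\lambda$. Around the entering ray there are two cases. If $\vartheta\le\lambda/4$, then $\langle\nabla H,e\rangle\le-\lambda/2$. Otherwise $\langle\nabla H,\nabla\rho\rangle\le-\vartheta\rho/D'\le-c\lambda\sqrt{V'}/D'$ for $u\ge0.9$. This proves the claims about $H$.

On the ridge,
\[
\nabla(H+E)=u^2\nabla H+(1-u^2)\nabla\ell-4(1-u)\rho\nabla\rho ,
\]
and $\nabla\ell\perp\nabla\rho$. If $u\le0.9$, the last two terms together have norm at least $\max\{0.18,0.4\rho\}$. The first is $o(\rho)$ by~\eqref{eq:gentle}. If $u\ge0.9$, then~\eqref{eq:rim} gives a tangential or radial component of magnitude at least $0.6$.

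Finally, consider the entering ray where $\chi_{\rm top}<1$. There $\partial_1H\ge1$, $\partial_1(H+E)\ge1$ and $E\,\partial_1\chi_{\rm top}\ge0$. Hence $\partial_1\Phi\ge1$.
\end{proof}

\paragraph{What one query reveals.}
There are $M=\prod_jn_j^2\ge cV_J/V_1$ modules of level $0$, and a module of level $j$ contains at most $V_j$ of them. Their centers cut $\gamma$ into arcs $1,\dots,M+1$. Let $\mathcal F_r$ be generated by the random choices that define arcs $1,\dots,r$.

Write $\nabla\Phi=\sum_{r=1}^{M+1}\delta_r$ as follows. The term $\nabla H_{\rm top}$ goes into $\delta_1$. The gradient of the summand of room $v$ in~\eqref{eq:H} goes into $\delta_r$, where arc $r$ is the first to enter $v$. The restriction of $\nabla(\chi_{\rm top}E)$ to the discs over arc $r$ also goes into $\delta_r$. Then $\delta_r$ is $\mathcal F_r$-measurable, and at most $J+2$ of these terms are nonzero at any point. In a module of level $j$, the term of a room has norm at most $CV/D'$. The ridge term has norm at most $Ch$ and vanishes beyond distance $Ch$ from the polygonal path.

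\begin{lemma}\label{l:info}
For every $x$ and $1\le r\le M$,
\[
\sum_{r'>r}(r'-r)\,\E\big[|\delta_{r'}(x)|^2\mid\mathcal F_r\big]\le CV_1^2 .
\]
\end{lemma}

\begin{proof}
Up to a factor $J+2$, we may square the individual terms. Let $v_0\subset\dots\subset v_J$ be the modules containing the end of arc $r$. Their exit rays and all later choices are independent of $\mathcal F_r$. The terms inside $v_1$, excluding its wall, contribute at most $CV_1^2$. Every other later term belongs, for some $j\ge2$, to one of three groups in $v_j$.

We use an elementary fact. If $x$ is within $Ch$ of the half of a segment $[p,p']$ next to $p$, then $p$ is within $2Ch$ of a line through $p'$ and $x$.

\emph{(a) The ridge over the exit ray of $v_{j-1}$, from its wall onward, and over the first half of the next segment.} Here $r'-r\le V'$. The direction of the ray has bounded density. Its endpoint has density at most $CD'^{-d}$ on a ball of radius $3D'$ and is independent of the following vertex. So this part of the ridge contains $x$ with probability at most $C(h/D')^{d-1}$. By~\eqref{eq:hide}, its contribution is at most $CV'V(h/D')^{d-1}=C$.

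\emph{(b) The later rooms of $v_j$, with their contents and their two rays.} Here $r'-r\le V$. The squared terms of such a room are bounded by a function $G(x-o)$ that does not depend on its center $o$. To form $G$, add the squares of the norm bounds above, times the indicators of the corresponding balls and neighborhoods of segments. Let $I_j$ be the supremum of $\int G$, with $I_0=0$. Then
\[
I_j\le C\big(V^2D'^{\,d-2}+Vh^{d-1}D'\big)+Cn'^{\,2}\big(I_{j-1}+V'h'^{\,d-1}D'\big),
\]
where the second summand is absent for $j=1$.

We claim that $I_j\le CV^2D'^{\,d-2}$. The last inequality in~\eqref{eq:hide} gives $Vh^{d-1}D\le V^2D'^{\,d-2}$ at every level, which handles both ridge terms. By induction and~\eqref{eq:hide} at level $j-1$, the second summand is at most $CD'^{\,d}/V'\le CV^2D'^{\,d-2}$. This proves the claim.

Only one room of $v_j$ can come within $4D'$ of $x$, and its center has density at most $Cn^2/D^d$. The contribution is therefore at most $CVn^2I_j/D^d\le C$.

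\emph{(c) The ridge over the remaining $\mathcal O(n^2)$ half-segments of $v_j$ inside its wall.} Again $r'-r\le V$. Project onto the last $d-2$ coordinates. For a segment in direction $e_1$, the projection is one random point with density at most $CD^{2-d}$. The exit ray passes within $Ch$ of $x$ with probability at most $C(h/D)^{d-1}$. For any other half-segment, condition on the far endpoint of the segment. The projection of the near endpoint then has density at most $CD^{2-d}$ on a set of diameter $CD$. In all cases, $x$ is within $Ch$ with probability at most $C(h/D)^{d-3}$. The contribution is at most $Cn^2V^2(h/D)^{d-3}\le C$.
\end{proof}

\paragraph{The instance.}
From now on $V=V_J$ and $D=D_J$. Add a constant to $\Phi$ so that $\Phi(x)=4V-V|x|^2/D^2$ for $|x|\ge D$. Let $\phi$ be smooth and odd, with $\phi'>0$ and $\phi(z)=z^2$ for $z\ge1/2$. For $(x,z)\in\mathbb S^d\subset\mathbb R^d\times\mathbb R$, define
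\[
F(x,z)=\frac c{D^2}\begin{cases}\operatorname{sign}(z)\,\Phi(2Dx),&|x|\le1/2,\\ 4V\phi(z),&|x|>1/2.\end{cases}
\]
The two formulas agree for $1/2\le|x|\le3/4$. By Lemma~\ref{l:crit}, $\grad F$ is $1$-Lipschitz for small $c$. Moreover, $\|\grad F\|\ge c/D$ unless $2Dx\in Z$. The chain rule gives $\grad F=\sum_r\tilde\delta_r$, where $\tilde\delta_r$ is $\mathcal F_r$-measurable and $\|\tilde\delta_r\|\le C|\delta_r(2Dx)|/D$ for $r\ge2$.

Let $f_i=w_iF$, where $w_i=Np_i^{-1}/\sum_kp_k^{-1}$. Each oracle call by agent $i$ draws independent uniform variables $\xi_r\in[0,1]$ and returns
\[
w_i\tilde\delta_1+w_i\sum_{r\ge2:\ \xi_r<\pi_r}\frac{\tilde\delta_r}{\pi_r},\qquad
\pi_r=\min\Big\{1,\frac{(J+2)w_i^2\|\tilde\delta_r\|^2}{\sigma^2}\Big\}.
\]
This is unbiased and has variance at most $\sigma^2$. Give the call the \emph{cost} $w_i^2/\sigma^2$. The expected total cost is at most $TKB\sum_ip_iw_i^2/\sigma^2=T/\Sigma$.

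\paragraph{Completion of the proof.}
Order all calls in a sequence, and let $m=cD^2/V_1^2$ with $c$ small. For large $V$, each call costs at most $m$. Keep a counter that starts at $1$. Suppose that it equals $r$. If a call has $\xi_{r'}<\pi_{r'}$ for some $r'>r$, the counter \emph{jumps} to the largest such $r'$. If the calls made at value $r$ reach total cost $m$ without a jump, it \emph{steps} to $r+1$.

Until the counter exceeds $r$, the execution coincides with the one in which all indices above $r$ are deleted from the oracle. In this truncated execution, list the calls made while the counter equals $r$. Their total cost is at most $2m$. The list is determined by $\mathcal F_r$, the algorithm's seed, the participation sequence, and the variables $\xi$ with index at most $r$. Conditioning on these leaves the laws of the later choices and of the other variables $\xi$ unchanged. By Lemma~\ref{l:info}, the expected length of the jump from $r$, counted as zero if there is none, is at most $2m\cdot CV_1^2/D^2\le1/32$.

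Choose $V$ so that $T/\Sigma=cD^2V/V_1^3$, with $c$ small enough that this is at most $mM/32$. By Markov's inequality, with probability at least $3/4$ the jumps total at most $M/4$ and there are at most $M/4$ steps. The counter then stays at most $M$, so the output equals that of the execution truncated at $M$.

The truncated output is independent of the top exit direction $\nu$. It thus corresponds to a point of $Z$ with probability at most $C(h_J/D)^{d-1}\le1/4$. Averaging over the construction, we obtain an instance with
\[
\E\|\grad F(\hat x)\|^2\ge\frac c{D^2}\ge c\Big(\frac\Sigma T\Big)^{\frac{2a}{2a+1-3\theta^{J-1}}}.
\]
By~\eqref{eq:a},
\[
\frac{2a}{2a+1}<\frac12+\frac{2d+1}{d^2+5d+2}.
\]
Taking $J$ large enough, depending only on $d$, proves the theorem.\qed

\end{document}
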